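# A short convergence proof for right transforming iterations in PDE constrained optimization

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Right transforming iterations solve a KKT system by block elimination, with an inner iteration in place of the state and adjoint solves. Suppose that the KKT matrix and the state matrix are regular, and that the inner iteration is stationary, starts from zero and has spectral radius at most $r<1$. Linsenmann proved that $k$ or more inner steps then give an outer iteration matrix of spectral radius $\mathcal O((r+\varepsilon)^k)$ as $k\to\infty$, for each $0<\varepsilon<1-r$. We obtain this theorem from one observation: the outer iteration matrix is a rational function of the inner errors and vanishes when they do. The proof bounds the norm as well as the spectral radius. An example shows that $\varepsilon$ cannot be omitted in general.

KEY WORDS: right transforming iterations; KKT systems; PDE constraints; inexact block elimination; inner and outer iterations

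## 1. INTRODUCTION

After discretization and, if necessary, linearization, the optimality conditions of a PDE constrained problem couple a state $y\in\mathbb R^n$, a multiplier $\lambda\in\mathbb R^n$ and a control $u\in\mathbb R^m$ through

$$
Kx=\begin{pmatrix} Q&S^T&B_1^T\\ S&0&B_2^T\\ B_1&B_2&C\end{pmatrix}\begin{pmatrix}y\\ \lambda\\ u\end{pmatrix}=b. \tag{1}
$$

Here $S\in\mathbb R^{n\times n}$ is the discrete differential operator, $Q\in\mathbb R^{n\times n}$, $B_1,B_2\in\mathbb R^{m\times n}$ and $C\in\mathbb R^{m\times m}$. The right transforming (RT) scheme eliminates $y$ and $\lambda$ approximately, using an iterative solver for $S$ and $S^T$, and repeats this elimination on the residual.

Let $K$ and $S$ be regular, and let the inner solver be stationary with spectral radius at most $r<1$. Linsenmann [6, Theorem 3.4] showed that, with at least $k$ inner steps from a zero initial guess, the outer iteration matrix satisfies

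$$
\varrho(L_{RT}(k))\le C_0(\varepsilon)\,\frac{(r+\varepsilon)^k}{1-r-\varepsilon},\qquad 0<\varepsilon<1-r, \tag{2}
$$

for large $k$, with a constant that is nondecreasing as $\varepsilon$ decreases. His proof computes $L_{RT}(k)$ and reduces its spectrum to that of one block. It then builds a pseudo-submultiplicative block norm from two norms adapted to the inner solvers, inverts the approximate inverses of $S$ and $S^T$, and estimates the resulting Neumann series. He remarks along the way that continuity would give convergence, but without a rate.

Our point is that the rate follows as soon as continuity is replaced by differentiability. None of the constructions just listed is then needed. Apart from elementary matrix algebra and calculus, we use only Gelfand's formula.

Transforming iterations are due to Wittum [11]; for their use in optimization, see Schulz and Wittum [9]. It is a familiar principle that an inexact block factorization should be viewed as a perturbation of the exact one. It appears in the work of Biros and Ghattas [1] on approximate state solves and of Ito, Kunisch, Schulz and Gherman [5] on approximate nullspace iterations. De Sturler and Liesen [2] and Siefert and de Sturler [10] analyze closely related saddle point methods in terms of the quality of a splitting of the leading block. The formula for the inner iterates in step (iii) of our proof is standard for two-stage methods [3, 7] and is also used in [6]. What we contribute is the short derivation of (2).

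Section 2 describes the scheme, and Section 3 proves the theorem. Section 4 tests the sharpness of the rate on two examples. Section 5 applies the same argument to an inexact solution of the Schur complement system.

## 2. RIGHT TRANSFORMING ITERATIONS

### 2.1. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\varrho(\cdot)$ for the spectral radius.

**Assumption 2.1.** *The matrices $K$ and $S$ in (1) are regular.* ◇

No symmetry or definiteness is required of $Q$ or $C$. We partition

$$
K=\begin{pmatrix}A&B^T\\ B&C\end{pmatrix},\qquad A=\begin{pmatrix}Q&S^T\\ S&0\end{pmatrix},\qquad B=\begin{pmatrix}B_1&B_2\end{pmatrix}.
$$

A system $A(z_y,z_\lambda)^T=(f_y,f_\lambda)^T$ is equivalent to the two successive *subproblems*

$$
Sz_y=f_\lambda,\qquad S^Tz_\lambda=f_y-Qz_y. \tag{3}
$$

In particular, $A$ is regular. If matrices $Y$ and $Z$ are used in place of $S^{-1}$ and $S^{-T}$, then (3) multiplies the right hand side by

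$$
X=\begin{pmatrix}0&Y\\ Z&-ZQY\end{pmatrix}. \tag{4}
$$

Exact solves give $X=A^{-1}$.

### 2.2. Iterative scheme

The RT scheme [6, Algorithm 5.1] involves $m+1$ approximate solves with $A$, hence $2m+2$ subproblems. Their accuracies may differ, so we denote the corresponding matrices (4) by $X_0,\dots,X_m$. One step consists of the following operations.

(a) For $\mu=1,\dots,m$, apply $X_\mu$ to the $\mu$-th column of $B^T$. Collect the results in $G\in\mathbb R^{2n\times m}$ and set $D:=C-BG$. This may be done once in advance.

(b) Split the residual $b-Kx^{(i)}$ into $\xi_1\in\mathbb R^{2n}$ and $\xi_2\in\mathbb R^m$. Set $z_1:=X_0\xi_1$ and solve $Dz_2=\xi_2-Bz_1$.

(c) Set $x^{(i+1)}:=x^{(i)}+(z_1-Gz_2,\;z_2)^T$.

Provided that $D$ is regular, this reads $x^{(i+1)}=x^{(i)}+W(b-Kx^{(i)})$ with

$$
W=\begin{pmatrix}I&-G\\ 0&I\end{pmatrix}\begin{pmatrix}X_0&0\\ -D^{-1}BX_0&D^{-1}\end{pmatrix}. \tag{5}
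$$

For $x=K^{-1}b$ we therefore have

$$
x^{(i+1)}-x=L_{RT}\,(x^{(i)}-x),\qquad L_{RT}:=I-WK. \tag{6}
$$

When every subproblem receives exactly $k$ inner steps, the two factors in (5) are the matrices $K_R(k)$ and $M_1(k)^{-1}$ of [6], and $L_{RT}=L_{RT}(k)$.

## 3. CONVERGENCE RESULT FOR THE RT SCHEME

**Assumption 3.1.** *Subproblems $Sz=f$ are treated by the iteration $z\mapsto z+N(f-Sz)$ with a fixed matrix $N$, and $\mathfrak S:=I-NS$ satisfies $\varrho(\mathfrak S)\le r<1$.* ◇

As in [6], subproblems $S^Tz=f$ are treated by $z\mapsto z+N^T(f-S^Tz)$. The iteration matrix $\mathfrak S_T:=I-N^TS^T=(S\mathfrak SS^{-1})^T$ has the same spectrum as $\mathfrak S$. We abbreviate

$$
\eta_j:=\max\big(\|\mathfrak S^j\|,\|\mathfrak S_T^j\|\big).
$$

Gelfand's formula states that $\|M^j\|^{1/j}\to\varrho(M)$ for every square matrix $M$ [4, Corollary 5.6.14].

**Theorem 3.2. Convergence of the RT scheme**

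*Let Assumptions 2.1 and 3.1 hold, and let every subproblem be solved by at least $k$ inner iterations, starting from zero. There is a $k_0$, depending only on $K$ and $N$, such that for $k\ge k_0$ the matrix $D$ is regular and*

$$
\varrho(L_{RT})\le\|L_{RT}\|\le C_0(\varepsilon)\,(r+\varepsilon)^k\qquad\text{for all }0<\varepsilon<1-r. \tag{7}
$$

*The constant $C_0(\varepsilon)$ does not depend on the iteration counts and is nondecreasing as $\varepsilon$ decreases. In particular, (2) holds, and for large $k$ the scheme converges for every $b$ and every $x^{(0)}$.*

*Proof.* (i) *Exact solves.* If all $X_\mu$ equal $A^{-1}$, then $G=A^{-1}B^T$ and

$$
K\begin{pmatrix}I&-G\\ 0&I\end{pmatrix}=\begin{pmatrix}A&0\\ B&D\end{pmatrix}.
$$

The left hand side is regular, hence so is $D$. The inverse of the right hand side is the second factor in (5). Thus $W=K^{-1}$ and $L_{RT}=0$.

(ii) *Perturbed solves.* In the $\nu$-th subproblem, $1\le\nu\le 2m+2$, replace $S^{-1}$ or $S^{-T}$ by $(I-E_\nu)S^{-1}$ or $(I-E_\nu)S^{-T}$, where the $E_\nu\in\mathbb R^{n\times n}$ are independent variables. By (4), the entries of $X_0$, $G$ and $D$ are polynomials in the entries of $E=(E_\nu)_\nu$. By (5) and Cramer's rule, the entries of $L_{RT}$ are polynomials divided by $\det D$. At $E=0$ we have $\det D\ne0$ and $L_{RT}=0$ by (i). So $L_{RT}$ is defined near $E=0$, is differentiable there, and vanishes at $E=0$. Hence there are $c,\delta>0$, depending only on $K$, such that

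$$
\max_\nu\|E_\nu\|\le\delta\quad\Longrightarrow\quad D\text{ is regular and }\ \|L_{RT}\|\le c\,\max_\nu\|E_\nu\|. \tag{8}
$$

(iii) *Iterative solves.* For $Sz=f$, each inner step multiplies the error by $\mathfrak S$, so $j$ steps from zero return $(I-\mathfrak S^j)S^{-1}f$. The same holds for $S^T$ with $\mathfrak S_T$. Thus every $E_\nu$ equals $\mathfrak S^j$ or $\mathfrak S_T^j$ for some $j\ge k$. By Gelfand's formula, $\eta_j^{1/j}\to\varrho(\mathfrak S)\le r<1$. Consequently, $\eta_j\le\delta$ for all $j$ from some $k_0$ on, and

$$
C_0(\varepsilon):=c\,\sup_{j\ge1}\frac{\eta_j}{(r+\varepsilon)^j}
$$

is finite. It is clearly nondecreasing as $\varepsilon$ decreases. For $k\ge k_0$, (8) gives

$$
\|L_{RT}\|\le c\,\sup_{j\ge k}\eta_j\le C_0(\varepsilon)(r+\varepsilon)^k .
$$

This proves (7), which implies (2) because $0<1-r-\varepsilon<1$. For large $k$ the bound is less than one, and convergence follows from (6). □

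Since (7) is a norm estimate, it controls every single outer step. It also gives convergence for large $k$ when the inner iteration counts, all at least $k$, change from one outer step to the next.

**Corollary 3.3.** *In the setting of Theorem 3.2, suppose also that $r>0$ and that every eigenvalue of $\mathfrak S$ of modulus $r$ is semisimple. Then there is a constant $C_0(0)$ such that, for $k\ge k_0$,*

$$
\|x^{(i+1)}-x\|\le C_0(0)\,r^k\,\|x^{(i)}-x\|,\qquad i\ge0 .
$$

*Proof.* By the Jordan form, the powers of $\mathfrak S/r$ are bounded, and hence so are those of $\mathfrak S_T/r$. The supremum in step (iii) is therefore finite for $\varepsilon=0$. □

## 4. EXAMPLES

In both examples every subproblem receives exactly $k$ inner steps, so all $X_\mu$ equal one matrix $X$. With $F:=I-XA$ and $G=XB^T$, multiplying out (5) and (6) gives

$$
L_{RT}=\begin{pmatrix}(I+GD^{-1}B)F&0\\ -D^{-1}BF&0\end{pmatrix}, \tag{9}
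$$

as in [6]. If $Q=0$, then $F=\operatorname{diag}(\mathfrak S^k,\mathfrak S_T^k)$.

### 4.1. A problem with rate $r^k$

Take any regular $S$ and any inner solver with $\varrho(\mathfrak S)=r<1$. Let $Q=0$, $B=0$ and $C=I$. Then (9) yields $\varrho(L_{RT})=r^k$, so $r$ cannot be replaced by a smaller number in (7).

### 4.2. A problem with a rate slower than $r^k$

Let $n=2$, $m=1$, $0<r<1$, and

$$
S=I,\quad Q=0,\quad B=(1,0,0,1),\quad C=1,\quad \mathfrak S=\begin{pmatrix}r&1\\ 0&r\end{pmatrix},\quad N=I-\mathfrak S .
$$

Since $C-BA^{-1}B^T=1$, the matrix $K$ is regular, and both assumptions hold. With $s:=r^k$ and $t:=kr^{k-1}$ we find

$$
G=(-t,\,1-s,\,1-s,\,-t)^T,\qquad D=1+2t,\qquad BF=(s,t,t,s).
$$

By (9),

$$
\operatorname{tr}L_{RT}=\operatorname{tr}F+D^{-1}BFG=4s+\frac{2t-4st}{1+2t}\ge\frac{2t}{1+2t}.
$$

As $L_{RT}$ has order five, $\varrho(L_{RT})\ge 2t/(5+10t)$. Now $t\to0$ and $t/r^k=k/r$, so $\varrho(L_{RT})/r^k\to\infty$.

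Thus $\varepsilon$ cannot be omitted from (7). The approximate rate $\mathcal O(r^k)$ in [6, Corollary 3.6] becomes a rigorous bound only under a further hypothesis, such as that of Corollary 3.3.

## 5. INEXACT SOLUTION OF THE SCHUR COMPLEMENT SYSTEM

For large $m$, Linsenmann [6, Algorithm 6.1] avoids forming $G$ and $D$ and solves the system in (b) by a Krylov method. With exactly $k$ inner steps in every subproblem, this is the scheme of Section 2.2 with an inexact $z_2$. It adds only one more variable to our proof.

**Corollary 5.1.** *Let Assumptions 2.1 and 3.1 hold, and let every subproblem be solved by exactly $k$ inner iterations, starting from zero. In (b), put $g:=\xi_2-Bz_1$ and accept any $z_2$ with $\|g-Dz_2\|\le\tau\|g\|$. There are $c',\delta'>0$, depending only on $K$, such that $\max(\eta_k,\tau)\le\delta'$ implies*

$$
\|x^{(i+1)}-x\|\le c'\max(\eta_k,\tau)\,\|x^{(i)}-x\|,\qquad i\ge 0 .
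$$

*Proof.* By (8), $D$ is regular if $\delta'\le\delta$. We use the rank one perturbation familiar from backward error analysis [8]. Set $E_0:=(g-Dz_2)g^T/\|g\|^2$, or $E_0:=0$ if $g=0$. Then $\|E_0\|\le\tau$ and $z_2=D^{-1}(I-E_0)g$. Hence the step obeys (6) with $D^{-1}$ replaced by $D^{-1}(I-E_0)$ in (5). Step (ii) of the proof of Theorem 3.2 applies unchanged with $E_0$ as an additional variable, and $\|E_\nu\|\le\eta_k$ for $\nu\ge1$ by step (iii). □

**Comments & Discussion:**

- Under the hypothesis of Corollary 3.3, a tolerance $\tau$ proportional to $r^k$ preserves the contraction rate $\mathcal O(r^k)$ for large $k$. This supports the choice recommended on empirical grounds in [6, Section 6].
- As in [6], the constants and the threshold $k_0$ depend on the given matrices and are not computed explicitly. We make no claim of uniformity under mesh refinement.
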